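\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{exam}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}

\title{A short proof of the fixed-time stability of a dynamical model for EVLCPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
{\bf Abstract:} A short proof is given for the fixed-time stability of the dynamical model that Wei, Lin, Chen, Yu and Han proposed for nested absolute value equations and the extended vertical linear complementarity problem (EVLCP). Under their hypothesis, the map that drives the model is strongly monotone. This leads to one differential inequality for the residual, which yields the solvability of the equation, the existence and uniqueness of trajectories, and fixed-time stability. No fixed-time stability criterion is quoted. As a by-product, the settling-time bound is reduced by a factor of at least two. An example shows that the new bound is the best possible in terms of the same data.
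\end{quote}

\section{Introduction}
Given $A_0,\ldots,A_s\in\R^{n\times n}$ and $q_0,\ldots,q_s\in\R^n$ with $s\ge1$, the extended vertical linear complementarity problem (EVLCP) asks for an $x\in\R^n$ with
\begin{equation}\label{eq:evlcp}
\min\{A_0x+q_0,\ A_1x+q_1,\ \ldots,\ A_sx+q_s\}=0,
\end{equation}
the minimum being taken entry by entry. The problem goes back to Cottle and Dantzig \cite{coda} and to Gowda and Sznajder \cite{gosz}. Expressing each minimum through an absolute value turns it into an equation with nested absolute values \cite{hevo}.

Several inverse-free dynamical models are available for absolute value equations. Chen et al.\ \cite{cyyh} give an asymptotically stable model for $Ax-|x|=c$, and Li et al.\ \cite{lyyh} rescale it to obtain fixed-time stability in the sense of Polyakov \cite{poly}. The equation $Ax-B|x|=c$ is treated in \cite{lcyc}. Wei et al.\ \cite{wlcyh} handle nested absolute values, and hence EVLCP~\eqref{eq:evlcp}. Their main result \cite[Theorem~7]{wlcyh} states that, under a singular value condition, their model is globally fixed-time stable with an explicit settling-time bound $T_{\max}$.

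The proof in \cite{wlcyh}, like that in \cite{lcyc}, has several stages. A solution $x_*$ is constructed by a contraction argument. A cocoercivity-type inequality and an error bound are proved at $x_*$. The existence and uniqueness of trajectories are taken from Garg et al.\ \cite{gbgb}. Finally, the two terms in the derivative of $\frac12\|x-x_*\|^2$ are estimated by different arguments, and the criterion of \cite{poly} is applied.

This paper replaces these stages by a single estimate. We observe that the map $g$ that drives the model is strongly monotone, and we follow the residual $\|g(x)\|$ instead of the distance $\|x-x_*\|$. The speed of the model is a function of the residual, so no conversion between residual and distance is needed. Moreover, the residual makes sense before $x_*$ is known to exist, so $x_*$ can be obtained as the endpoint of a trajectory. We recover \cite[Theorem~7]{wlcyh} under the same hypothesis and for all parameter values, with a sharp bound $T_*\le T_{\max}/2$.

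The ideas used here have earlier sources. The squared residual is the Lyapunov function of Garg and Panagou \cite[Theorem~1]{gapa} for strongly convex $C^2$ functions. The closest precedent is the work of Poveda, Krsti\'c and Ba\c{s}ar \cite[Lemma~4]{pkb}, who use it for strongly monotone games with a two-power scaling of the same type. They assume that an equilibrium exists, work with the Jacobian, and conclude by \cite{poly}, whereas our $g$ is in general not differentiable. The decay of the residual along monotone flows and the construction of zeros from such flows are classical \cite{brez,deim}, as is the deduction of convergence from finite length \cite{loja}. Ozaslan and Jovanovi\'c \cite{ozjo} prove a general rescaling theorem for exponentially stable systems, but its bound involves a Lipschitz constant, which $T_*$ does not. The contribution of this paper is the reduction of the theorem of Wei et al.\ to strong monotonicity, together with the resulting direct proof and optimal constant.

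Section~\ref{sec:pre} recalls the textbook facts that we need. Section~\ref{sec:main} describes the model and proves the theorem. Section~\ref{sec:ex} examines the bound in two examples, and Section~\ref{sec:con} concludes.

\textbf{Notations.} We write $\langle\cdot,\cdot\rangle$ for the Euclidean inner product, and $\|\cdot\|$ for the Euclidean norm of a vector or the spectral norm of a matrix. The least singular value of $A$ is $\sigma_{\min}(A)$. Absolute values of vectors are taken entrywise, $\mathbf 1=(1,\ldots,1)^\top$, and a dot stands for $\dd/\dd t$.

\section{Preliminaries}\label{sec:pre}
Let $f:\R^n\to\R^n$ be continuous. By a solution of
\begin{equation}\label{eq:ode}
\dot x=f(x)
\end{equation}
we mean a $C^1$ solution, and by an equilibrium point we mean a zero of $f$.

\begin{definition}[\cite{poly}]
An equilibrium point $x_*$ of \eqref{eq:ode} is \emph{globally fixed-time stable} if it is Lyapunov stable and there is a bounded function $T:\R^n\to[0,\infty)$ such that every solution with $x(0)=x_0$ satisfies $x(t)=x_*$ for $t\ge T(x_0)$. The least such $T(x_0)$ is the \emph{settling time}.
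\end{definition}

\begin{lemma}[Picard--Lindel\"of; see, e.g., {\cite[Chapter~2]{tesc}}]\label{lem:ode}
Let $f$ be locally Lipschitz on an open set $U\subseteq\R^n$, and let $x_0\in U$. Then \eqref{eq:ode} has a unique maximal solution $x:[0,T)\to U$ with $x(0)=x_0$. If $T<\infty$, then $x(t)$ does not converge to a point of $U$ as $t\uparrow T$.
\end{lemma}

We also use the fact that a locally Lipschitz function of one real variable is differentiable almost everywhere and is an indefinite integral of its derivative.

\section{Fixed-time stability of the dynamical model}\label{sec:main}
We begin with the equation studied in \cite{wlcyh}. For pairs $P^j=(B^j,b^j)\in\R^{n\times n}\times\R^n$, define recursively
\begin{equation}\label{eq:phi}
\phi_i[P^1,\ldots,P^{2^{i-1}}](x)=\Big|B^1x+b^1+\sum_{k=1}^{i-1}\phi_k[P^{2^{k-1}+1},\ldots,P^{2^k}](x)\Big|,\qquad i\ge1.
\end{equation}
Given $(B_0,b_0)$ and $P_i^j=(B_i^j,b_i^j)$ for $1\le i\le s$ and $1\le j\le2^{i-1}$, the new generalized absolute value equation (NGAVE) is
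\begin{equation}\label{eq:ngave}
\varphi_s(x):=B_0x+b_0+h(x)=0,\qquad h:=\sum_{i=1}^s\phi_i[P_i^1,\ldots,P_i^{2^{i-1}}].
\end{equation}
The hypothesis of \cite{wlcyh} is
\begin{equation}\label{eq:cond}
\sigma:=\sigma_{\min}(B_0)>L:=\sum_{i=1}^s\sum_{j=1}^{2^{i-1}}\|B_i^j\|.
\end{equation}
Fix $\gamma>0$ and put
$$
g(x)=\gamma B_0^\top\varphi_s(x),\qquad \delta=\sigma-L,\qquad \mu=\gamma\sigma\delta.
$$

\begin{lemma}\label{lem:mono}
If \eqref{eq:cond} holds, then $g$ is Lipschitz continuous and
\begin{equation}\label{eq:mono}
\langle g(x)-g(y),x-y\rangle\ge\mu\|x-y\|^2\qquad\text{for all }x,y\in\R^n.
\end{equation}
\end{lemma}

\begin{proof}
Lipschitz constants add under sums and do not increase when $|\cdot|$ is applied. Each $B_i^j$ occurs exactly once in $h$, so $h$ is $L$-Lipschitz, and $g$ is Lipschitz. Let $u=B_0(x-y)$. Since $\|u\|\ge\sigma\|x-y\|$, the left side of \eqref{eq:mono} is
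\begin{equation*}
\gamma\langle u+h(x)-h(y),u\rangle\ge\gamma\|u\|\big(\|u\|-L\|x-y\|\big)\ge\gamma\sigma\delta\|x-y\|^2.\qedhere
\end{equation*}
\end{proof}

Next, let $\rho_1,\rho_2>0$ and $0<\lambda_1<1<\lambda_2$, and set $\psi(w)=\rho_1w^{\lambda_1}+\rho_2w^{\lambda_2}$. The dynamical model \cite[(3.9)--(3.10)]{wlcyh} can be written as
\begin{equation}\label{eq:model}
\dot x=f(x):=\begin{cases}
-\psi(\|g(x)\|)\,\dfrac{g(x)}{\|g(x)\|},& g(x)\ne0,\\[2mm]
0,& g(x)=0.
\end{cases}
\end{equation}
The field $f$ is locally Lipschitz on the open set $U=\{x:g(x)\ne0\}$. It is continuous on all of $\R^n$ because $\|f\|=\psi(\|g\|)$. The following lemma is the only estimate that we need along trajectories.

\begin{lemma}\label{lem:decay}
Assume \eqref{eq:cond}, and let $x(t)$ be a solution of \eqref{eq:model} with values in $U$. Then $r(t)=\|g(x(t))\|$ is locally Lipschitz and
\begin{equation}\label{eq:decay}
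-\dot r\ \ge\ \mu\,\psi(r)\ =\ \mu\|\dot x\|\qquad\text{for almost every }t.
\end{equation}
\end{lemma}

\begin{proof}
The curve $z(t)=g(x(t))$ is locally Lipschitz, and hence so is $r$. Let $t$ be a time at which $z$ is differentiable. Apply \eqref{eq:mono} to $x(t+\varepsilon)$ and $x(t)$, divide by $\varepsilon^2$, and let $\varepsilon\to0$. This gives $\langle\dot z,\dot x\rangle\ge\mu\|\dot x\|^2$. Since $\dot x=-\psi(r)z/r$ and $\dot r=\langle\dot z,z\rangle/r$, the inequality reads $-\psi(r)\dot r\ge\mu\psi(r)^2$. Dividing by $\psi(r)>0$ gives \eqref{eq:decay}.
\end{proof}

The settling-time bound in \cite[Theorem~7]{wlcyh} is
$$
T_{\max}=\frac1{c_1(1-\kappa_1)}+\frac1{c_2(\kappa_2-1)},
$$
where
\begin{equation}\label{eq:const}
c_1=\frac{2^{\frac{\lambda_1-1}2}\rho_1\gamma^{\lambda_1}\delta^{1+\lambda_1}}{\|B_0\|^{1-\lambda_1}},\qquad
c_2=2^{\frac{1-\lambda_2}2}\rho_2\gamma^{\lambda_2}\delta^{2\lambda_2},\qquad
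\kappa_k=\frac{\lambda_k+1}2.
\end{equation}
We now prove that theorem, together with the existence and uniqueness statements \cite[Theorems~1, 4 and~6]{wlcyh} that it presupposes.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:cond}. Then NGAVE~\eqref{eq:ngave} has exactly one solution $x_*$, and it is the only equilibrium point of \eqref{eq:model}. For each $x_0\in\R^n$, the model has exactly one solution on $[0,\infty)$ with $x(0)=x_0$. The point $x_*$ is globally fixed-time stable, and
\begin{equation}\label{eq:bound}
T(x_0)\le T_*:=\frac1\mu\int_0^\infty\frac{\dd w}{\psi(w)}\le\frac12\,T_{\max}.
\end{equation}
\end{theorem}

\begin{proof}
Since $B_0$ is nonsingular, $f$, $g$ and $\varphi_s$ have the same zeros, and by \eqref{eq:mono} there is at most one. In particular $U\ne\emptyset$. Take $x_0\in U$, and let $x:[0,T)\to U$ be the maximal solution from Lemma~\ref{lem:ode}. By \eqref{eq:decay}, we have $\mu\le-\dot r/\psi(r)$ and $\mu\|\dot x\|\le-\dot r$ almost everywhere. Integration gives, for $t<T$,
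\begin{equation}\label{eq:two}
t\le\frac1\mu\int_{r(t)}^{r(0)}\frac{\dd w}{\psi(w)}\le T_*,
\qquad
\int_0^t\|\dot x(\tau)\|\,\dd\tau\le\frac{\|g(x_0)\|}\mu.
\end{equation}
The first estimate shows that $T\le T_*$, which is finite because $\lambda_1<1<\lambda_2$. The second shows that the trajectory has finite length, so it has a limit $x_*$ as $t\uparrow T$. By Lemma~\ref{lem:ode}, $x_*\notin U$. Thus $x_*$ is the unique zero of $g$.

Put $x(t)=x_*$ for $t\ge T$. Since $\dot x(t)\to f(x_*)=0$ as $t\uparrow T$, this defines a solution on $[0,\infty)$. Any solution from $x_0$ agrees with it up to time $T$, by Lemma~\ref{lem:ode}. No solution can leave $x_*$, because by \eqref{eq:decay} the continuous function $r$ decreases on every interval on which it is positive. Hence the solution is unique, also when $x_0=x_*$, and $T(x_0)\le T_*$. The length estimate in \eqref{eq:two} gives $\|x(t)-x_*\|\le\|g(x_0)\|/\mu$ for all $t\ge0$. The right side tends to $0$ as $x_0\to x_*$, so $x_*$ is Lyapunov stable.

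It remains to compare the constants. Let $\nu=\gamma\delta^2\le\mu$. Since $\delta\le\|B_0\|$ and both powers of $2$ in \eqref{eq:const} are less than $1$, we have $c_k\le\rho_k\nu^{\lambda_k}$ for $k=1,2$. Also $|1-\lambda_k|=2|1-\kappa_k|$. Therefore
\begin{align*}
T_*&\le\frac1\nu\left(\int_0^\nu\frac{\dd w}{\rho_1w^{\lambda_1}}+\int_\nu^\infty\frac{\dd w}{\rho_2w^{\lambda_2}}\right)\\
&=\frac1{\rho_1\nu^{\lambda_1}(1-\lambda_1)}+\frac1{\rho_2\nu^{\lambda_2}(\lambda_2-1)}\le\frac12\,T_{\max}.\qedhere
\end{align*}
\end{proof}

\begin{remark}
The integral in \eqref{eq:bound} is of the type that Aldana-L\'opez et al.\ \cite{agjsd} evaluate for scalar fixed-time systems. Let $\theta=(1-\lambda_1)/(\lambda_2-\lambda_1)\in(0,1)$. The substitution $p=(\rho_2/\rho_1)w^{\lambda_2-\lambda_1}$ and Euler's formula $\int_0^\infty p^{\theta-1}(1+p)^{-1}\dd p=\pi/\sin(\pi\theta)$ give
\begin{equation}\label{eq:closed}
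T_*=\frac{\pi}{\gamma\sigma(\sigma-L)\,\rho_1^{1-\theta}\rho_2^{\theta}\,(\lambda_2-\lambda_1)\sin(\pi\theta)}.
\end{equation}
\end{remark}

\begin{remark}
Theorem~\ref{thm:main} applies to EVLCP~\eqref{eq:evlcp} through the reformulation in \cite{hevo} and \cite[Remark~3.1]{wlcyh}, which we recall for general $s$. Let $\Omega$ be a positive diagonal matrix, $y_0=\Omega(A_0x+q_0)$, and $y_j=A_jx+q_j$ for $j\ge1$. Put $F_k=-2^k\min\{y_{s-k},\ldots,y_s\}$, so that \eqref{eq:evlcp} is equivalent to $F_s=0$. From $2\min\{a,b\}=a+b-|a-b|$ we get
$$
F_0=-y_s,\qquad F_k=F_{k-1}-2^{k-1}y_{s-k}+\big|2^{k-1}y_{s-k}+F_{k-1}\big|.
$$
By induction, $F_k$ is an affine map plus one term of each of the forms $\phi_1,\ldots,\phi_k$ in \eqref{eq:phi}. So $F_s=0$ is an NGAVE. Whenever its coefficients satisfy \eqref{eq:cond}, the model \eqref{eq:model} reaches the unique solution of \eqref{eq:evlcp} by time $T_*$.
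\end{remark}

\section{Examples}\label{sec:ex}
Two examples, both in closed form, complement Theorem~\ref{thm:main}. The first shows that $T_*$ cannot be lowered, and the second compares it with $T_{\max}$.

\begin{exam}
Fix $n,s\ge1$, any nonsingular $B_0$ and any $L\in[0,\sigma)$. Choose unit vectors $u,v$ with $B_0v=\sigma u$ and $B_0^\top u=\sigma v$. For $a>0$, let
$$
B_1^1=-Luv^\top,\qquad b_1^1=-b_0=aL\mathbf 1,
$$
and let all other $B_i^j$ and $b_i^j$ vanish. For $0\le\xi\le a$, the vector $B_1^1(\xi v)+b_1^1=L(a\mathbf 1-\xi u)$ is nonnegative. Hence $\varphi_s(\xi v)=\delta\xi u$ and $g(\xi v)=\mu\xi v$. Thus $x_*=0$, and the solution from $x_0=av$ is $\xi(t)v$ with $\dot\xi=-\psi(\mu\xi)$. It follows that
$$
T(av)=\frac1\mu\int_0^{\mu a}\frac{\dd w}{\psi(w)}\longrightarrow T_*\qquad(a\to\infty).
$$
So $T_*$ is the least settling-time bound that depends, as $T_{\max}$ does, only on $B_0$, $L$ and the parameters of the model.
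\end{exam}

\begin{exam}
Take the parameters used in \cite[Section~4]{wlcyh}, namely $\rho_1=200$, $\rho_2=\gamma=100$, $\lambda_1=0.5$ and $\lambda_2=1.5$. Let $B_0=\operatorname{diag}(2,\beta)$ with $\beta\ge2$, and let $L=1$. By \eqref{eq:const} and \eqref{eq:closed},
$$
T_{\max}=2^{1/4}\big(2\sqrt\beta\cdot10^{-3}+4\cdot10^{-5}\big),\qquad T_*=\frac{\pi}{2\sqrt2}\cdot10^{-4}.
$$
The ratio $T_{\max}/T_*$ exceeds $30$ at $\beta=2$ and is unbounded as $\beta\to\infty$.
\end{exam}

\section{Conclusions}\label{sec:con}
The fixed-time stability theorem of Wei et al.\ follows from the strong monotonicity of $B_0^\top\varphi_s$. The resulting inequality \eqref{eq:decay} bounds both the duration and the length of every trajectory, and these two bounds give all assertions of the theorem. The settling-time bound obtained in this way is optimal for the given data and does not involve $\|B_0\|$. The nested structure of the NGAVE enters only through the Lipschitz constant of $h$, so the same proof covers $B_0x+b_0+h(x)=0$ for every $L$-Lipschitz map $h$ with $L<\sigma_{\min}(B_0)$.

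\begin{thebibliography}{99}
\bibitem{agjsd} R. Aldana-L\'opez, D. G\'omez-Guti\'errez, E. Jim\'enez-Rodr\'iguez, J. D. S\'anchez-Torres, M. Defoort. Enhancing the settling time estimation of a class of fixed-time stable systems, \emph{Int. J. Robust Nonlinear Control}, 2019, 29: 4135--4148.

\bibitem{brez} H. Br\'ezis. \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}, North-Holland, Amsterdam, 1973.

\bibitem{cyyh} C.-R. Chen, Y.-N. Yang, D.-M. Yu, D.-R. Han. An inverse-free dynamical system for solving the absolute value equations, \emph{Appl. Numer. Math.}, 2021, 168: 170--181.

\bibitem{coda} R. W. Cottle, G. B. Dantzig. A generalization of the linear complementarity problem, \emph{J. Combin. Theory}, 1970, 8: 79--90.

\bibitem{deim} K. Deimling. Zeros of accretive operators, \emph{Manuscripta Math.}, 1974, 13: 365--374.

\bibitem{gbgb} K. Garg, M. Baranwal, R. Gupta, M. Benosman. Fixed-time stable proximal dynamical system for solving MVIPs, \emph{IEEE Trans. Autom. Control}, 2023, 68: 5029--5036.

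\bibitem{gapa} K. Garg, D. Panagou. Fixed-time stable gradient flows: Applications to continuous-time optimization, \emph{IEEE Trans. Autom. Control}, 2021, 66: 2002--2015; arXiv:1808.10474.

\bibitem{gosz} M. S. Gowda, R. Sznajder. The generalized order linear complementarity problem, \emph{SIAM J. Matrix Anal. Appl.}, 1994, 15: 779--795.

\bibitem{hevo} J.-W. He, S. Vong. A new kind of modulus-based matrix splitting methods for vertical linear complementarity problems, \emph{Appl. Math. Lett.}, 2022, 134: 108344.

\bibitem{lcyc} X.-H. Li, L.-J. Chen, D.-M. Yu, C.-R. Chen, D.-R. Han. An inverse-free fixed-time stable dynamical system and its forward-Euler discretization for solving generalized absolute value equations, arXiv:2507.00531, 2025.

\bibitem{lyyh} X.-H. Li, D.-M. Yu, Y.-N. Yang, D.-R. Han, C.-R. Chen. A new fixed-time dynamical system for absolute value equations, \emph{Numer. Math. Theor. Meth. Appl.}, 2023, 16: 622--633.

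\bibitem{loja} S. {\L}ojasiewicz. Sur les trajectoires du gradient d'une fonction analytique, \emph{Seminari di Geometria 1982--1983}, Universit\`a di Bologna, 1984: 115--117.

\bibitem{ozjo} I. K. Ozaslan, M. R. Jovanovi\'c. From exponential to finite/fixed-time stability: Applications to optimization, arXiv:2409.11713, 2024.

\bibitem{poly} A. Polyakov. Nonlinear feedback design for fixed-time stabilization of linear control systems, \emph{IEEE Trans. Autom. Control}, 2012, 57: 2106--2110.

\bibitem{pkb} J. I. Poveda, M. Krsti\'c, T. Ba\c{s}ar. Fixed-time Nash equilibrium seeking in non-cooperative games, arXiv:2012.13022, 2020.

\bibitem{tesc} G. Teschl. \emph{Ordinary Differential Equations and Dynamical Systems}, American Mathematical Society, Providence, 2012.

\bibitem{wlcyh} Y.-F. Wei, S.-P. Lin, C.-R. Chen, D.-M. Yu, D.-R. Han. A fixed-time stable dynamical model for solving EVLCPs, arXiv:2507.20652, 2025. Statement and equation numbers refer to the arXiv version.
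\end{thebibliography}

\end{document}
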